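\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\title{Efficiency in Auctions via a Social Network\\ with Obviously Strategy-Proof Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study auctions of $k$ identical items via a social network, where buyers have decreasing marginal utility and can hide the auction from their neighbors. Spreading the information and bidding truthfully must be a dominant strategy. Once the information has spread, truthful bidding must also be obviously dominant, as in a clock auction. With unbounded valuations and $n>4k^{3/2}$ buyers, we prove that the best worst-case efficiency of a deterministic, individually rational mechanism of this kind is exactly $\lfloor\sqrt{k}\rfloor/k$, however large a deficit the seller accepts. Without a network, $\Omega(1/\log n)$ is known to be attainable. Takanashi, Kawasaki, Todo, and Yokoo claimed the bound $\lfloor\sqrt{k}\rfloor/k$ for all strategy-proof mechanisms, and in that generality it is false. We also find the exact optimum when there are sufficiently many buyers and each wants at most $d\le k$ items. It is of order $1/\sqrt d$ regardless of the supply. A descending clock auction attains it, and this auction is non-wasteful and weakly group strategy-proof. In contrast, a lottery over mechanisms with obviously dominant bidding guarantees $1/16$ of the optimal surplus in expectation. Both auctions can run a deficit.
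\end{abstract}

\section{Introduction}

Suppose that a seller has many copies of an item and knows only a few of the people who might want them. She has two problems. The first is to make those people tell their friends, although each friend is a new competitor. The second is to run an auction that the newcomers can understand. Clock auctions are a standard answer to the second problem: a price moves, and each buyer only decides when to stop. \citet{sli} explains their appeal by obvious strategy-proofness, which says that the worst consequence of truthful play is no worse than the best consequence of a deviation. We ask how much social surplus the seller can guarantee if she has to solve both problems at once.

\citet{bli} introduce auctions via a social network, and \citet{zhao} consider multiple items. \citet{tkty} study worst-case efficiency in this model. For $k$ identical items and decreasing marginal utility, they propose the generalized Aligned Path Graph (GAPG) mechanism, which sells $\lfloor\sqrt k\rfloor$ lots of $\lfloor\sqrt k\rfloor$ items and obtains a fraction $\lfloor\sqrt k\rfloor/k$ of the optimal surplus. Their Theorem 2 states that no strategy-proof mechanism does better. This statement is false, because a Groves mechanism remains strategy-proof and efficient on a network (Proposition 1). It is then unclear whether the square root reflects any real limitation of auctions via a network.

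Our main result is that it does. Consider deterministic, strategy-proof, and individually rational mechanisms in which bidding is obviously strategy-proof once the invitations have been made. If valuations are unbounded and there are more than $4k^{3/2}$ buyers, none of them guarantees more than $\lfloor\sqrt k\rfloor/k$ of the optimal surplus, even with unlimited subsidies. More generally, if each buyer wants at most $d\le k$ items and there are sufficiently many buyers, the best guarantee is exactly
\[
\alpha^*(k,d)=\max_{q\in\{1,\ldots,d\}}\ \min\left\{\frac qd,\ \frac{\lfloor k/q\rfloor}{k}\right\}.
\]
This number is of order $1/\sqrt d$, so a large supply does not help. We attain it by a descending clock auction that allocates every item and is weakly group strategy-proof. Finally, we show that randomization raises the guarantee to $1/16$ for all $k$ and $d$. Neither of these two mechanisms is weakly budget balanced.

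The loss comes from combining the two requirements. Invitation incentives alone are compatible with full efficiency. Obvious strategy-proofness alone costs at most a factor of $O(\log n)$ with $n$ buyers, by a deterministic auction of \citet{gmr}. When $n$ is of order $k^{3/2}$, the network therefore raises the loss from $O(\log k)$ to $\sqrt k$. The reason is that a buyer can exclude everyone behind her, so she cannot be outbid by them unless she is compensated. Obviousness severely limits such compensation, and the seller is driven to promise items instead.

The closest work in method is \citet{ron}, who proves tight impossibility results for deterministic obviously strategy-proof auctions with additive, unit-demand, and single-minded bidders. We borrow her idea of examining the first informative move on a small set of widely separated valuations. Our proof has to repeat this step adaptively and keep track of the promises that accumulate. She leaves open whether a constant guarantee is possible for decreasing marginal utility without a network, and we do not settle that question. In that setting, \citet{rs} prove that a factor of $2$ is lost with two buyers and two items when buyers are never paid, and they give a randomized $400$-approximation. Our randomized mechanism adapts theirs. On networks, \citet{kawasaki}, \citet{liu}, and \citet{fang} design multi-item auctions without a deficit, and \citet{zhang} study randomized auctions. These papers work with ordinary dominant strategies.

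Section 2 presents the model. Section 3 contains the impossibility theorem and the matching mechanism. Section 4 treats randomization, and Section 5 concludes. All proofs are in the Appendix.

\section{Model}

A seller $s$ has $k$ identical items, and $N=\{1,\ldots,n\}$ is the set of buyers. Fix an integer $d$ with $1\le d\le k$. A \emph{valuation} is a function $v_i:\{0,\ldots,k\}\to\mathbb R_{\ge0}$ with $v_i(0)=0$ whose marginal values $v_i(x)-v_i(x-1)$ are non-negative, non-increasing in $x$, and zero for $x>d$. There is no upper bound on valuations. The case $d=k$ is the multi-item model of \citet{tkty}.

The seller informs a non-empty set $R_s\subseteq N$. The type of buyer $i$ is $(v_i,R_i)$, where $R_i\subseteq N\setminus\{i\}$ is her set of neighbors. She may declare any valuation and invite any subset of $R_i$. The set $R_s$ and the invitations form a directed graph, the \emph{declared network}. The \emph{participants} are the buyers reachable from $s$ in this graph.

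For each declared network and each profile of valuations of its participants, a deterministic mechanism specifies a number of items $f_i\in\mathbb Z_{\ge0}$ and a monetary transfer $m_i\in\mathbb R$ \emph{to} each buyer, with $\sum_i f_i\le k$. Non-participants have $f_i=m_i=0$. The utility of buyer $i$ is $v_i(f_i)+m_i$. Transfers may have either sign and any size.

\begin{defi}
A mechanism is \emph{strategy-proof} if declaring her true valuation and inviting all her neighbors maximizes each buyer's utility, whatever the others declare. It is \emph{individually rational} if this utility is always non-negative. It is \emph{weakly group strategy-proof} if no non-empty set of buyers can ever make all its members strictly better off by jointly misreporting valuations and withholding invitations.
\end{defi}

Let $W$ denote the largest surplus $\sum_i v_i(x_i)$ over all allocations of at most $k$ items to the participants.

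\begin{defi}
A mechanism is \emph{$\alpha$-efficient} if $\sum_i v_i(f_i)\ge\alpha W$ for all declarations. It is \emph{efficient} if it is $1$-efficient, and \emph{non-wasteful} if $\sum_i f_i=k$ always holds.
\end{defi}

Next, we describe simple bidding. Consider a finite game tree with perfect information, in which one participant moves at each internal node and each leaf specifies items and transfers. Following \citet{sli}, a strategy of buyer $i$ is \emph{obviously dominant} for $v_i$ if the following holds at every node of hers that can be reached when she uses it. The lowest utility she can get by continuing with the strategy is at least the highest utility she can get after any other move at that node. Perfect information is without loss of generality \citep{bg}. A \emph{box} is a product $B=\prod_i B_i$ of finite non-empty sets of valuations, one for each participant.

\begin{defi}
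A mechanism has \emph{obviously strategy-proof (OSP) bidding} if, for every declared network and every box $B$, there are a game tree and strategies $S_i(v_i)$, $v_i\in B_i$, such that each $S_i(v_i)$ is obviously dominant for $v_i$, and these strategies lead to the outcome of the mechanism at every $v\in B$.
\end{defi}

The restriction to boxes lets us avoid clocks that run in continuous time, and the tree may depend on the box. The tree may raise prices, lower them, offer menus, or ask any other question. Note that obviousness is required only of the bids. Invitations need only be dominant, both in our impossibility theorem and in our mechanisms.

Finally, the \emph{Aligned Path Graph} (APG) of \citet{tkty} lists the participants by increasing distance from $s$, with ties broken by index. A buyer's invitations affect only participants who are strictly farther from $s$ than she is. Hence they change neither the set nor the order of the buyers listed before her. The first buyer in the APG is determined by $R_s$ alone.

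\section{Deterministic mechanisms for multi-item auctions}

We begin by recording that strategy-proofness alone does not limit efficiency. The argument is the usual one for the mechanisms of \citet{groves}; see \citet{bli} for the case of one item on a network.

\begin{prop}
There is a deterministic mechanism that is strategy-proof, individually rational, non-wasteful, and efficient.
\end{prop}
\begin{proof}
See Appendix A.1.
\end{proof}

Thus Theorem 2 of \citet{tkty} fails for every $k\ge2$. Its proof asserts that a buyer's price for additional items cannot increase with the bids of those she invites. It can, if a transfer offsets the increase. The bound is nevertheless correct under OSP bidding, by a different argument. Write $\alpha^*=\alpha^*(k,d)$.

\begin{theo}
Let $n>4\alpha^*k^2$ and $\alpha>\alpha^*$. No deterministic mechanism with OSP bidding is strategy-proof, individually rational, and $\alpha$-efficient. This remains true if the network is known to be a directed path starting at the seller.
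\end{theo}
\begin{proof}
See Appendix A.2.
\end{proof}

The idea is as follows. Put $Q=\lceil\alpha d\rceil$. On a path, a buyer can invite nobody and obtain $Q$ items at a price bounded in terms of her predecessors' valuations. We let the mechanism question the buyers, and we choose their answers. Some answers cap the money that a buyer can ever receive. If we give such buyers valuations that increase rapidly along the path, each of them must receive $Q$ items, so there are at most $\lfloor k/Q\rfloor$ of them. To avoid these answers, the mechanism must keep asking about very high valuations first. A buyer who denies having such a valuation must still be guaranteed almost her value for $Q$ items, and we show that almost all such buyers can receive little money when they win. Each of them who wins then takes $Q$ items, even if nearly all her value comes from the first. The proof ends with the count that \citet{tkty} intended: only $\lfloor k/Q\rfloor$ of $k$ such buyers can win.

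Next, we construct a mechanism that attains the bound. Like the GAPG mechanism, it uses lots of equal size and pays the losers. Unlike that mechanism, it charges nothing for a lot and leaves all remaining items with one buyer.

Fix $q\in\{1,\ldots,d\}$ and put $r=\lfloor k/q\rfloor$. Let $g$ be the first buyer in the APG. Each participant $i\ne g$ has one \emph{bid}, $\sigma_i=v_i(q)$. Order these buyers so that $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$, with ties broken by index. Buyer $g$ has $r$ bids,
\[
\beta_l=v_g(k-(l-1)q)-v_g(k-lq),\qquad l=1,\ldots,r,
\]
which satisfy $\beta_1\le\cdots\le\beta_r$. Let $L$ be the number of indices $l\le r$ for which $\sigma_{(l)}$ exists and exceeds $\beta_l$. Let $\tau$ be the $r$-th highest of all bids, including those of $g$. The \emph{$q$-lot mechanism} is
\[
(f_i,m_i)=\begin{cases}
\left(k-Lq,\ \sum_{l=1}^{L}\sigma_{(l)}\right) & \text{if } i=g,\\
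(q,\ 0) & \text{if $i$ is among the first $L$ other buyers},\\
(0,\ \tau) & \text{for every other participant.}
\end{cases}
\]
It can be run as a descending clock, in the manner of the procurement auctions of \citet{ms}. Buyer $g$ starts with all the items, and the clock shows the reward for leaving with no item. When the reward becomes too low for a buyer, she takes a lot instead, and $g$ is paid the current reward for it. The auction ends when $r$ lots are gone or $g$ declines to give up another one.

\begin{theo}
For every $n$ and every network, the $q$-lot mechanism is weakly group strategy-proof (hence strategy-proof), individually rational, and non-wasteful. It has OSP bidding and is $\min\{q/d,\lfloor k/q\rfloor/k\}$-efficient.
\end{theo}
\begin{proof}
See Appendix A.3.
\end{proof}

\begin{coro}
If $n>4\alpha^*k^2$, the best efficiency of a deterministic, strategy-proof, and individually rational mechanism with OSP bidding is exactly $\alpha^*(k,d)$. Moreover,
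\[
\alpha^*(k,k)=\frac{\lfloor\sqrt k\rfloor}{k}
\qquad\text{and}\qquad
\frac1{2\sqrt d}\le\alpha^*(k,d)\le\frac1{\sqrt d}.
\]
\end{coro}
\begin{proof}
See Appendix A.4.
\end{proof}

For example, $\alpha^*(k,1)=1$, while $\alpha^*(k,2)=1/2$ for every $k\ge2$. With sufficiently many buyers, the possibility that they want a second item already costs half of the surplus in the worst case.

\section{A randomized mechanism for multi-item auctions}

We now allow the seller to draw a deterministic mechanism at random before the auction begins. We use the sampling method of \citet{dns}, in the form given by \citet{rs} for obviously strategy-proof auctions. Two changes adapt it to a network: buyers are served in APG order, and they receive a rebate that grows with the price.

With probability $1/2$, the seller runs the $d$-lot mechanism. Otherwise, she puts each buyer of $N$ into a sample $A$ independently with probability $1/2$. Buyers in $A$ receive no items and no money. Let $W_A$ be the optimal surplus of the participants in $A$, and put $\pi=W_A/(4k)$. The other participants are served in APG order. Each takes the largest quantity $x$ that maximizes $v_i(x)-\pi x$ among the quantities still available, and receives the transfer $\pi(k-x)$. We call this the \emph{sampling APG mechanism}.

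\begin{theo}
For every realization of the random choices, the sampling APG mechanism is strategy-proof and individually rational and has OSP bidding. For every network and every profile of valuations, its expected surplus is at least $W/16$.
\end{theo}
\begin{proof}
See Appendix A.5.
\end{proof}

When $d=k$ and $n>4k^{3/2}$, Theorems 1 and 3 show that randomization improves the best guarantee by a factor of order $\sqrt k$.

\section{Concluding Remarks}

For sufficiently many buyers, we determined the best worst-case efficiency of deterministic, strategy-proof, and individually rational auctions with OSP bidding. Selling lots of a single size, as the GAPG mechanism does, is optimal in this class. The same is not true under strategy-proofness alone or with randomization. \citet{tkty} also ask what efficiency is compatible with non-wastefulness. When deficits are allowed, Proposition 1 and Theorem 2 show that the optimal guarantees in both deterministic classes are attained without discarding any item.

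Several questions are not answered here. Theorem 1 uses a long path, and we have not determined the optimum for fewer buyers or for shallow networks. We have not tried to minimize the deficit. We also do not know whether Theorem 1 remains true when OSP bidding is replaced by weak group strategy-proofness.

\appendix
\section{Appendix}

\subsection{The proof of Proposition 1}

Choose an allocation of all $k$ items that maximizes the declared surplus of the participants, and pay each participant the declared surplus of the others. The utility of a participant $i$ is then the surplus of the chosen allocation, evaluated with her true valuation and the others' declared valuations. If she is truthful, this is the maximum over all allocations to the participants, and it is non-negative. Any other declaration leads to an allocation to a subset of the same participants, so it gives her no more. \qed

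\subsection{The proof of Theorem 1}

Suppose that such a mechanism exists, so that $\alpha^*<\alpha\le1$. Put
\[
Q=\lceil\alpha d\rceil,\qquad t=\lfloor k/Q\rfloor .
\]
At most $t$ buyers can receive $Q$ or more items at the same time. Since $1\le Q\le d$ and $Q/d>\alpha^*$, the definition of $\alpha^*$ gives
\begin{equation}\label{eq:t}
t\le\alpha^*k<\alpha k.
\end{equation}
The network is the path $s\to1\to\cdots\to n$. For a profile $v$ of valuations, let $f_i(v)$ and $m_i(v)$ be the outcome when all invitations are made, and put $u_i(v)=v_i(f_i(v))+m_i(v)$.

\paragraph{Two consequences of the incentive constraints.}
The first lemma is the only place where invitations are used.

\begin{lemm}\label{lem:invite}
Let $c=d/(\alpha d-Q+1)$. For all $v$ and $i$,
\[
u_i(v)\ge v_i(Q)-c\sum_{i'<i}v_{i'}(k).
\]
\end{lemm}
\begin{proof}
Let $P=\sum_{i'<i}v_{i'}(k)$ and take $y>P/(\alpha d-Q+1)$. The denominator is positive. Suppose that $i$ invites nobody and declares the valuation $x\mapsto y\min\{x,d\}$. The optimal declared surplus is at least $dy$. If she received fewer than $Q$ items, the declared surplus would be at most $(Q-1)y+P<\alpha dy$. Hence she receives at least $Q$ items. She pays at most $dy$, by individual rationality for the declared type. Strategy-proofness gives $u_i(v)\ge v_i(Q)-dy$. Now let $y$ decrease to its lower bound.
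\end{proof}

A \emph{cut} of a box $B$ consists of a buyer $i$ and a partition of $B_i$ into two non-empty sides, such that
\begin{equation}\label{eq:cut}
u_i(v)\ge v_i(f_i(v'))+m_i(v')
\end{equation}
for all $v,v'\in B$ with $v_i$ and $v'_i$ on different sides. The other buyers' valuations may differ between $v$ and $v'$. The next lemma is standard; compare \citet[Lemma 2.4]{ron}.

\begin{lemm}\label{lem:cut}
Every box with at least two profiles has a cut.
\end{lemm}
\begin{proof}
Take the game tree for the box. If all profiles lead to the same leaf, any partition of a set $B_i$ into two non-empty sides satisfies \eqref{eq:cut} with equality. Otherwise, consider the last node that all these plays have in common, and let $i$ move there. Her move depends only on $v_i$, and it is not the same for all $v_i\in B_i$. Let one side consist of the valuations that make one of the moves used, and the other side of the rest. Obvious dominance at this node gives \eqref{eq:cut}.
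\end{proof}

\paragraph{The valuations.}
By \eqref{eq:t}, we can fix $E>0$ such that
\begin{equation}\label{eq:E}
t(E+Q)+1<\alpha kE.
\end{equation}
Put $J=2(t+1)^2$. For $j=0,\ldots,J$, the valuation of \emph{level} $j$ is
\[
w_j(x)=\lambda_j\bigl(E\min\{x,1\}+\min\{x,Q\}\bigr).
\]
We define the numbers $\lambda_j$ together with constants $0<K_0\le\cdots\le K_J$. Start with $\lambda_0=0$. Given $w_0,\ldots,w_j$, choose $K_j$ so large that the following hold for all $i$ and $v$, and then put $\lambda_{j+1}=3K_j$.
\begin{itemize}
\item[(K1)] $n\,w_j(k)\le K_j$.
\item[(K2)] If all buyers other than $i$ have valuations in $\{w_0,\ldots,w_j\}$, then $m_i(v)\le K_j$.
\item[(K3)] If all buyers before $i$ have valuations in $\{w_0,\ldots,w_j\}$, then $u_i(v)\ge v_i(Q)-K_j$.
\end{itemize}
Condition (K3) can be met by Lemma \ref{lem:invite}. For (K2), strategy-proofness for the zero valuation gives $m_i(v)\le m_i(w_0,v_{-i})$, and there are finitely many such $v_{-i}$. We use one further valuation,
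\[
z(x)=4K_J\min\{x,1\}.
\]
All these valuations are admissible because $Q\le d$, and they are distinct by (K1).

\begin{lemm}\label{lem:force}
Suppose that $v_i=w_l$ with $l>j$, that $u_i(v)\ge v_i(Q)-K_j$, and that $m_i(v)\le K_j$. Then $f_i(v)\ge Q$ and $m_i(v)\ge-K_j$.
\end{lemm}
\begin{proof}
Each of the first $Q$ items is worth at least $\lambda_l\ge3K_j$ to $i$. If $f_i(v)<Q$, then $u_i(v)\le v_i(Q)-2K_j$, a contradiction. Hence $f_i(v)\ge Q$. Then $v_i(f_i(v))=v_i(Q)$, which gives $m_i(v)\ge-K_j$.
\end{proof}

\paragraph{States.}
A \emph{$j$-state} is a box $B$ together with one of four labels for each buyer $i$, subject to the following conditions.
\begin{itemize}
\item \emph{Locked}: $B_i=\{w_l\}$ for some $l\le j$, and $f_i(v)\ge Q$ for all $v\in B$.
\item \emph{Pending}: $B_i\supseteq\{w_{j+1},\ldots,w_J\}$, and $m_i(v)\le K_j$ for all $v\in B$.
\item \emph{Fresh}: $B_i\supseteq\{w_0,w_{j+1},\ldots,w_J\}$. If $z\notin B_i$, then $m_i(v)\le K_j$ for all $v\in B$ with $f_i(v)\ge1$.
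\item \emph{Idle}: $B_i=\{w_0\}$.
\end{itemize}
The \emph{weight} of a state is twice the number of locked buyers plus the number of pending buyers. We number the pending buyers in their order along the path. We will repeatedly use the fact that an inequality valid on a box is valid on each smaller box.

\begin{lemm}\label{lem:few}
A $j$-state with $j+t+1\le J$ has at most $t$ buyers who are locked or pending. In particular, its weight is at most $2t$.
\end{lemm}
\begin{proof}
Consider the profile in $B$ at which the $a$-th pending buyer has level $j+\min\{a,t+1\}$ and all fresh buyers have $w_0$. For $a\le t+1$, all buyers before the $a$-th pending buyer have level at most $j+a-1$, and her transfer is at most $K_j\le K_{j+a-1}$. By (K3) and Lemma \ref{lem:force}, both with index $j+a-1$, she receives at least $Q$ items. So does each locked buyer. If more than $t$ buyers were locked or pending, at least $t+1$ buyers would receive $Q$ or more items, which is impossible.
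\end{proof}

\begin{lemm}\label{lem:round}
Suppose that a $j$-state has a fresh buyer and that $j+t+1\le J$. Then there is a $(j+t+1)$-state with larger weight and with at most $2k$ fewer fresh buyers.
\end{lemm}
\begin{proof}
Put $h=j+t$. By Lemma \ref{lem:few}, there are at most $t$ pending buyers. Restrict the set of the $a$-th pending buyer to $\{w_{j+a},\ldots,w_J\}$. Restrict the set of each fresh buyer to $\{w_0,w_{h+1},\ldots,w_J\}$, together with $z$ if she has it. Let $b$ be the profile at which each buyer has her lowest remaining level. All levels in $b$ are at most $h$.

We will shrink the box repeatedly. We denote the current box by $B$ and keep the labels unchanged until the final step. Until that step, $B$ contains $b$, and the set of each fresh buyer contains $w_0$ and $w_{h+1}$. Hence $B$ has a cut by Lemma \ref{lem:cut}. Let $i$ be its buyer, who must be pending or fresh, and let $X$ and $Y$ be its sides, with $b_i\in X$.

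\medskip\noindent\emph{Step 1: consequences of a cut of a fresh buyer.}
If $i$ is fresh, then $w_0\in X$, and the following hold for $v\in B$.
\begin{itemize}
\item[(a)] If $v_i\in Y$, then $m_i(v)\le K_h$.
\item[(b)] If some $w_l$ with $l>h$ lies on the side opposite to $v_i$, then $u_i(v)\ge v_i(Q)-K_h$.
\item[(c)] If $v_i\in X$ and $Y$ contains some $w_l$ with $l>h$, then $m_i(v)\le2K_J$.
\item[(d)] If $v_i\in X$, $z\in Y$, and $f_i(v)\ge1$, then $m_i(v)\le K_h$.
\end{itemize}
For (a), \eqref{eq:cut} and (K2) give $m_i(v)\le u_i(b)=m_i(b)\le K_h$. For (b), consider the profile $(w_l,b_{-i})$. By (K2), (K3), and Lemma \ref{lem:force}, buyer $i$ receives at least $Q$ items there and a transfer of at least $-K_h$. Apply \eqref{eq:cut} with this profile as $v'$. For (c), \eqref{eq:cut}, (K1), and (K2) give
\[
m_i(v)\le u_i(w_l,b_{-i})\le w_l(k)+K_h\le2K_J.
\]
For (d), \eqref{eq:cut} and (K2) give $z(1)+m_i(v)\le u_i(z,b_{-i})\le z(1)+K_h$.

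\medskip\noindent\emph{Step 2: choosing a side.} There are three cases.

\emph{Case 1: $i$ is fresh and $w_{h+1}\in X$.} Replace $B_i$ by $X$. If $Y$ contains some $w_l$ with $l>h$, \emph{mark} buyer $i$. Then take a cut of the new box and continue. By (b) and (c), each marked buyer satisfies
\begin{equation}\label{eq:marked}
u_i(v)\ge v_i(Q)-K_h\quad\text{and}\quad m_i(v)\le2K_J\qquad\text{for all }v\in B
\end{equation}
from the time she is marked. By (d) and the definition of a $j$-state, each fresh buyer with $z\notin B_i$ satisfies
\begin{equation}\label{eq:noz}
m_i(v)\le K_h\qquad\text{for all }v\in B\text{ with }f_i(v)\ge1.
\end{equation}

\emph{Case 2: $i$ is fresh and $w_{h+1}\in Y$.} If $Y\supseteq\{w_{h+1},\ldots,w_J\}$, replace $B_i$ by $Y$, label $i$ pending, and stop. Her transfer is at most $K_h$ by (a).

Otherwise, some $w_l$ with $l>h$ lies in $X$ or was removed in Case 1. By (b) or \eqref{eq:marked}, respectively, $u_i(v)\ge v_i(Q)-K_h$ for all $v\in B$ with $v_i=w_{h+1}$. By (a) and Lemma \ref{lem:force}, $f_i(v)\ge Q$ at all these profiles. Replace $B_i$ by $\{w_{h+1}\}$, label $i$ locked, and stop.

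\emph{Case 3: $i$ is the $a$-th pending buyer.} Then $w_{j+a}\in X$, and $Y$ contains some $w_l$ with $l>j+a$. Her transfer is at most $K_j$ throughout $B$. At $(w_l,b_{-i})$, all buyers before her have level at most $j+a-1$. By (K3) and Lemma \ref{lem:force}, she receives at least $Q$ items there and a transfer of at least $-K_{j+a-1}$. Hence \eqref{eq:cut} gives
\[
u_i(v)\ge v_i(Q)-K_{j+a-1}\qquad\text{for all }v\in B\text{ with }v_i=w_{j+a}.
\]
By Lemma \ref{lem:force} again, $f_i(v)\ge Q$ at all these profiles. Replace $B_i$ by $\{w_{j+a}\}$, label $i$ locked, and stop.

Case 1 makes a finite box strictly smaller, so Case 2 or Case 3 eventually occurs. Each of them increases the weight.

\medskip\noindent\emph{Step 3: fewer than $2k$ buyers are marked.}
Let $B$ be the box just before the final step.

Suppose that $k+1$ marked buyers have $z$ in their sets. Consider the profile at which they all have $z$ and everyone else is as in $b$. One of them receives no item, so her utility is at most $2K_J$ by \eqref{eq:marked}. But \eqref{eq:marked} also says that it is at least $z(Q)-K_h\ge3K_J$. Hence at most $k$ marked buyers have $z$.

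Suppose next that $k$ marked buyers do not have $z$. Consider the profile at which they all have $w_{h+1}$ and everyone else is as in $b$. By \eqref{eq:marked}, \eqref{eq:noz}, and Lemma \ref{lem:force}, each of these $k$ buyers receives either no item or at least $Q$ items. So at most $t$ of them receive items. The other buyers contribute at most $n\,w_h(k)\le K_h\le\lambda_{h+1}$ to the surplus. By \eqref{eq:E}, the surplus is at most
\[
\lambda_{h+1}\bigl(t(E+Q)+1\bigr)<\alpha kE\lambda_{h+1}.
\]
Giving one item to each of the $k$ buyers yields at least $kE\lambda_{h+1}$. This contradicts $\alpha$-efficiency. Hence at most $k-1$ marked buyers do not have $z$.

\medskip\noindent\emph{Step 4: the new state.}
After the final step, restrict every marked buyer other than the buyer of that step to $\{w_0\}$ and label her idle. The buyers who remain fresh still have $w_0,w_{h+1},\ldots,w_J$, and they satisfy \eqref{eq:noz} if they do not have $z$. Every pending buyer has $w_{h+1},\ldots,w_J$ and a transfer of at most $K_h$. Every locked buyer has level at most $h+1$ and always receives at least $Q$ items. Thus we have an $(h+1)$-state. Only the marked buyers and the buyer of the final step can have ceased to be fresh, and there are at most $2k$ of them.
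\end{proof}

\paragraph{Conclusion.}
Start from the $0$-state in which every buyer is fresh and $B_i=\{w_0,\ldots,w_J,z\}$. By \eqref{eq:t}, $n>4\alpha^*k^2\ge2k\cdot2t$. Hence a fresh buyer remains after any $2t$ applications of Lemma \ref{lem:round}, and we can apply it $2t+1$ times. We obtain a $j$-state of weight at least $2t+1$, where $j=(2t+1)(t+1)$. Since $j+t+1=J$, this contradicts Lemma \ref{lem:few}. \qed

\subsection{The proof of Theorem 2}

All items are allocated and all transfers are non-negative, so the mechanism is non-wasteful and individually rational. Call the $L$ buyers other than $g$ who receive a lot the \emph{winners}.

\paragraph{Utilities.}
Since $\sigma_{(l)}$ is non-increasing and $\beta_l$ is non-decreasing, the bids $\sigma_{(1)},\ldots,\sigma_{(L)}$ and $\beta_{L+1},\ldots,\beta_r$ are $r$ highest bids. Thus
\begin{equation}\label{eq:tau}
\tau=\min\{\sigma_{(L)},\beta_{L+1}\},
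\end{equation}
where the first term is omitted if $L=0$ and the second if $L=r$. For a participant $i\ne g$, let $\tau_{-i}$ be the $r$-th highest bid other than hers. If she wins, then $\sigma_i\ge\tau_{-i}$. Otherwise, $\tau=\tau_{-i}\ge\sigma_i$. Her truthful utility is therefore $\max\{\sigma_i,\tau_{-i}\}$.

By the choice of $L$, the allocation maximizes the surplus among those that give $0$ or $q$ items to each participant other than $g$ and the rest to $g$. The truthful utility of $g$ equals this maximum.

\paragraph{Weak group strategy-proofness.}
Suppose that all members of a coalition strictly gain from a deviation. They must all participate after it, and every participant after it was a participant before. A member $i\ne g$ who wins after the deviation gets utility $v_i(q)$ and does not gain. So all winners after the deviation are non-members.

If $g$ is a member, her new utility is the surplus, under the original valuations, of an allocation of the above form. It is at most her truthful utility. So $g$ is not a member. Then $r$ highest bids after the deviation belong to non-members, and these bids were present before it. Each member $i$ therefore receives at most her original $\tau_{-i}$ and does not gain, a contradiction.

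\paragraph{OSP bidding.}
Fix a network and a box. Let $\Pi$ be the finite set of all bids that occur in the box. The clock price $\pi$ runs through $\Pi$ in decreasing order. When $l<r$ lots have been taken, proceed as follows.
\begin{enumerate}
\item Buyer $g$ may stop the auction. If $\pi=\min\Pi$, it stops automatically.
\item If it continues, the other remaining buyers are offered a lot in order of index. The first to accept leaves with $q$ items and no money, and $g$ is paid $\pi$. If $r$ lots have now been taken, the auction stops. Otherwise, return to step 1 at the same price.
\item If nobody accepts, move to the next price and return to step 1.
\end{enumerate}
When the auction stops, $g$ keeps the remaining items, and each other remaining buyer receives the current price. Truthful play means that $g$ stops if and only if $\beta_{l+1}\ge\pi$, and that $i\ne g$ accepts if and only if $\sigma_i\ge\pi$.

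Under truthful play, buyers accept in the order $\sigma_{(1)},\sigma_{(2)},\ldots$, each at a price equal to her bid. The $l$-th lot is taken if and only if $\sigma_{(l)}>\beta_l$. The auction stops at $\sigma_{(L)}$ if $L=r$, or if $1\le L<r$ and $\beta_{L+1}\ge\sigma_{(L)}$. Otherwise, it stops at $\beta_{L+1}$. By \eqref{eq:tau}, the outcome is that of the $q$-lot mechanism.

Consider an offer to $i\ne g$. Accepting gives her exactly $\sigma_i$. If $\sigma_i\ge\pi$, declining gives at most $\max\{\sigma_i,\pi\}=\sigma_i$. If $\sigma_i<\pi$, truthful play gives at least $\sigma_i$ whatever the others do. Indeed, $\sigma_i\in\Pi$, and while she remains, the price cannot fall below $\sigma_i$ unless she declines at that price.

Now consider a move of $g$. If $\beta_{l+1}\ge\pi$, every further lot costs her at least $\beta_{l+1}$ and earns at most $\pi$, so no continuation is better than stopping. If $\beta_{l+1}<\pi$, truthful play gives up each further lot only at a price above its cost to her, so it is never worse than stopping. Hence truthful play is obviously dominant for everyone.

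\paragraph{Efficiency.}
Put $\sigma_g=v_g(q)$. Among the numbers $\sigma_i$ of all participants, padded with zeros if necessary, let $S$ be the sum of the $r$ largest and $\bar\sigma$ the $r$-th largest. The surplus of the mechanism is at least $S$, because one allocation of the above form gives at least $q$ items to each participant among these $r$.

For $1\le x\le d$, decreasing marginal utility gives $v_i(x)\le\max\{1,x/q\}\sigma_i$. The factor $\max\{1,x/q\}$ is at most $d/q$ and at most $x$. Hence
\[
v_i(x)\le\frac dq\max\{\sigma_i-\bar\sigma,0\}+x\bar\sigma .
\]
This also holds for $x=0$, and for $x>d$ because then $v_i(x)=v_i(d)$. Summing over an optimal allocation,
\[
W\le\frac dq\,(S-r\bar\sigma)+\frac kr\,r\bar\sigma\le\max\left\{\frac dq,\frac kr\right\}S .
\]
This is the claimed guarantee. \qed

\subsection{The proof of Corollary 1}

The first statement follows from Theorem 1 and from Theorem 2 with an optimal $q$. For every $q$, the integer $\min\{q,\lfloor k/q\rfloor\}$ is at most $\sqrt k$, and it equals $\lfloor\sqrt k\rfloor$ at $q=\lfloor\sqrt k\rfloor$. This gives $\alpha^*(k,k)$. In general, $\min\{q/d,1/q\}\le1/\sqrt d$. For $q=\lfloor\sqrt d\rfloor$, we have $q/d\ge1/(2\sqrt d)$ and $\lfloor k/q\rfloor/k\ge1/(2q)\ge1/(2\sqrt d)$. \qed

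\subsection{The proof of Theorem 3}

\paragraph{Incentives.}
Theorem 2 covers the $d$-lot mechanism, so fix a sample $A$. A buyer in $A$ has utility zero whatever she does. For a participant $i\notin A$, let $x_i(\pi)$ be the largest maximizer of $v_i(x)-\pi x$ over $\{0,\ldots,k\}$. It is non-increasing in $\pi$. By decreasing marginal utility, she takes $\min\{x_i(\pi),k_i\}$ items, where
\[
k_i=\max\Bigl\{0,\ k-\sum_{j}x_j(\pi)\Bigr\}
\]
is the supply left for her, and the sum is over the buyers outside $A$ who precede her in the APG. Her truthful utility is
\[
\max_{0\le x\le k_i}\ \bigl(v_i(x)+\pi(k-x)\bigr).
\]
This is non-negative, and it is non-decreasing in both $\pi$ and $k_i$. Her declared valuation affects neither of them. Withholding invitations can only lower $\pi$. It leaves her predecessors unchanged, so it can only lower $k_i$ as well. Hence the mechanism is strategy-proof and individually rational.

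For OSP bidding, first let the participants in $A$ state their valuations, and then let the others choose quantities in APG order. The former are indifferent among all outcomes. The utility of each of the latter is determined as soon as she moves. So truthful play is obviously dominant.

\paragraph{Surplus.}
Assume $W>0$ and fix an optimal allocation $(x_i^*)$. Put $\gamma_i=v_i(x_i^*)/W$ for participants and $\gamma_i=0$ for other buyers. Let $\mu=\max_i\gamma_i$. The $d$-lot mechanism obtains at least $\max_i v_i(d)\ge\mu W$, where the maximum is over participants.

For the sampling branch, put $Z=\sum_{i\in A}\gamma_i-1/2$. Then $\mathbb E[Z]=0$ and $\mathbb E[Z^2]=\sum_i\gamma_i^2/4\le\mu/4$. Also, $(1/2+Z)W\le W_A\le W$.

If all items are taken, the surplus is at least $\pi k\ge(1/8+Z/4)W$, because a buyer who takes $x$ items values them at $\pi x$ or more. Otherwise, each participant $i\notin A$ takes $x_i(\pi)$ items, which are worth at least $v_i(x_i^*)-\pi x_i^*$ to her. The surplus is then at least $(1/2-Z)W-\pi k\ge(1/4-Z)W$. Since
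\[
\left(\frac14-Z\right)-\left(\frac18+\frac Z4-\frac{25}{8}Z^2\right)=\frac{(1-5Z)^2}{8}\ge0,
\]
the surplus is at least $(1/8+Z/4-25Z^2/8)W$ in both cases. Its expectation is at least $(1/8-25\mu/32)W\ge(1/8-\mu)W$. The average over the two branches is therefore at least $W/16$. \qed

\end{document}
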